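# Trainability of Shallow ReLU Networks Is Attained by Tuning the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin and Karniadakis call a shallow ReLU network trainable if it starts with as many active neurons as the learning task requires. They show that the probability of this event, the trainability, bounds the success rate of gradient-based training from above. We prove the matching lower bound. For every continuous target, input dimension and width, almost every trainable network is trained successfully by stochastic gradient descent with a suitable positive and bounded learning rate schedule. No spare neuron is needed. This follows from a deterministic theorem: if the initial network differs from the target and has $k$ neurons after dead ones are removed and duplicates are merged, then the schedule alone can steer it arbitrarily close to any network of width $k$. The schedule depends on the sampled data and is not claimed to be efficient.

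## 1 Introduction

Neural networks are usually trained by gradient methods from a random initialization, and the outcome depends on both the starting point and the tuning of the method. Some failures cannot be repaired by tuning. A ReLU neuron in the first hidden layer that vanishes on the input domain receives no gradient and is lost for good. Neuron death has been quantified by Lu et al. (2020) and Rister and Rubin (2021). It underlies the non-convergence theorems of Cheridito et al. (2021) and Do et al. (2024), and the width lower bound of Safran et al. (2022).

Shin and Karniadakis (2019) turned this obstruction into a bound on the success rate. If a task requires $m$ neurons, training can succeed only when at least $m$ neurons are born active. They call the probability of this event the *trainability*. For example, consider learning $f(x)=|x|$ on $[-1,1]$ with two neurons and random biases. The trainability is $9/16$, whereas one of their five runs succeeded. They point out that tuning could change the observed rate, but cannot raise it above the trainability. We ask whether a smaller upper bound holds.

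There are reasons to expect one. Narrow networks have spurious local minima (Safran and Shamir, 2018). Gradient flow conserves one quantity per neuron (Du et al., 2018), which can disconnect the initialization from the global minima (Nurisso et al., 2024). Even very wide networks can fail when started with zero biases (Holzmüller and Steinwart, 2022) or small weights (Boursier and Flammarion, 2025). General convergence theorems, such as those of Oymak and Soltanolkotabi (2020) and Nguyen (2021), require substantial over-parameterization. To our knowledge, no lower bound matching the trainability was known for general targets.

We show that the bound cannot be improved. Our contributions are as follows.

- We determine, for every initial parameter, the closure of the set of functions that stochastic gradient descent (SGD) can reach through the choice of learning rates. Dead and duplicate neurons are the only obstructions, unless the network already equals the target.
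- We deduce that the trainability is exactly the best success probability over all schedules. This holds at every width, including the minimal one, and for every fixed batch size and momentum.
- The learning rates can be kept below any prescribed constant larger than $2$.

Choosing or ordering examples to steer a learner is the subject of iterative machine teaching (Liu et al., 2017) and data ordering attacks (Shumailov et al., 2021). Our schedules also select examples, by taking negligible steps on the others. Using the flat side of the ReLU to move some objects while fixing others is familiar from the control of neural ODEs (Ruiz-Balet and Zuazua, 2023). Isolating a neuron by a second difference across its kink is used in model extraction (Carlini et al., 2020). The difficulty here is that every step must point toward the true label, one scalar drives all neurons at once, and no neuron may die on the way.

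Section 2 gives the setup and Section 3 the main results. Section 4 describes the construction. Examples and conclusions are in Sections 5 and 6, and the longer proofs are in the appendices.

## 2 Mathematical Setup

Let $B\subset\mathbb R^d$ be the closed ball of radius $r>0$ about the origin, $B^\circ$ its interior, and $\|\cdot\|$ the supremum norm on $B$. Write $\hat x=(x,1)$ and $\phi(z)=\max\{z,0\}$, with the convention $\phi'(0)=0$. A network of width $n$ is

$$
\mathcal N(x;\theta)=c+\sum_{j=1}^n a_j\phi(z_j(x)),\qquad z_j(x)=v_j\cdot\hat x,\qquad v_j=(w_j,b_j),
$$

where $\theta=(c,(a_j,v_j)_j)$. The target $f:B\to\mathbb R$ is continuous, and $e=f-\mathcal N$ is the residual.

### 2.1 Training

Fix a batch size and a momentum $\beta\in[0,1)$. Given batches $X_0,X_1,\dots$ of points of $B$, SGD is the iteration

$$
q_t=\beta q_{t-1}+\frac1{|X_t|}\sum_{x\in X_t}\nabla_\theta\,\tfrac12\big(f(x)-\mathcal N(x;\theta_t)\big)^2,\qquad \theta_{t+1}=\theta_t-\eta_tq_t,\tag{1}
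$$

with $q_{-1}=0$. Fix $\bar\eta>2$. A schedule $(\eta_t)$ is *admissible* if $0<\eta_t<(1-\beta)\bar\eta$ for all $t$.

The batches are *exhaustive* if every nonempty open subset of $B$ contains arbitrarily long runs of consecutive batches. This holds almost surely if the inputs are drawn independently from a distribution with support $B$.

### 2.2 Dead and Duplicate Neurons

Neuron $j$ is *dead* if $z_j\le0$ on $B$, and *active* otherwise. Two active neurons are *duplicates* if their vectors $(a_j,v_j)$ are positive multiples of each other. The *effective width* $k(\theta)$ is the number of active neurons, with each class of duplicates counted once. The following invariance is well known; see Shin and Karniadakis (2019) and Chen et al. (2023).

**Lemma 1.** *For any batches and any schedule, the functions produced by (1) are those produced by (1) from a network of width $k(\theta_0)$ that initially has no dead or duplicate neurons.*

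*Proof.* Dead neurons have zero output and zero gradient, so they can be removed. Write a class of duplicates as $\lambda_i(a,v)$ with $\lambda_i>0$ and $\sum_i\lambda_i^2=1$. Its total output is $a\phi(v\cdot\hat x)$. The gradient of its $i$-th member is $\lambda_i$ times that of a single neuron $(a,v)$. By induction on $t$, the class evolves as that single neuron. ∎

### 2.3 Initialization and Trainability

We use the initializations of Shin and Karniadakis. The vectors $v_j$ are independent. *With bias*, $v_j$ is a centered isotropic normal vector or is uniform on the unit sphere. *Without bias*, $w_j$ has one of these laws and $b_j=0$. The output weights are independent of the hidden layer and have a joint density, and $c$ is arbitrary.

Almost surely $w_j\ne0$, so a neuron is dead in our sense exactly when it is constant on $B$, as in theirs. By their computation, a neuron is born dead with probability $p=0$ without bias, and with probability

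$$
p=\frac{\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)}\int_0^{\arctan(1/r)}(\sin u)^{d-1}\,du
$$

with bias.

Given $\epsilon>0$, let $m$ be the least width of a network $g$ with $\|f-g\|<\epsilon$. A network is *trainable* if it has at least $m$ active neurons. Training is *successful* if $\|f-\mathcal N(\cdot;\theta_t)\|<\epsilon$ for all large $t$.

## 3 Attaining the Trainability

Our first result is a converse to Lemma 1.

**Theorem 2.** *Suppose that the batches are exhaustive and $\mathcal N(\cdot;\theta_0)\ne f$. For every network $g$ of width $k(\theta_0)$ and every $\gamma>0$, there is an admissible schedule for which $\theta_t$ converges to a limit $\theta_\infty$ with*

$$
\|\mathcal N(\cdot;\theta_\infty)-g\|<\gamma .
$$

*Proof.* See Appendix G. ∎

The network $g$ need not be related to the target that supplies the labels. The starting point may be a spurious local minimum.

The constant $2$ in the condition $\bar\eta>2$ cannot be lowered in this theorem. If $\beta=0$, all neurons are dead and $f$ is constant, then steps with $\eta_t\le2$ never increase $|c-f|$.

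**Theorem 3.** *Let the network be initialized as in Section 2.3, and let the inputs be drawn independently from a distribution with support $B$. Almost surely, the following are equivalent:*

1. *the initial network is trainable;*
2. *some schedule makes the training successful;*
3. *some admissible schedule makes the training successful.*

*Hence the best success probability over all schedules equals the trainability*

$$
\sum_{j=m}^n\binom nj(1-p)^jp^{\,n-j}.\tag{2}
$$

*Proof.* Given the hidden layer, two neurons can be duplicates only if their output weights satisfy a fixed linear equation. So almost surely $k(\theta_0)$ is the number of active neurons, which is binomial with parameters $n$ and $1-p$.

If $k(\theta_0)<m$, every iterate has error at least $\epsilon$ by Lemma 1. If $k(\theta_0)\ge m$, choose $g$ of width $k(\theta_0)$ with $\|f-g\|<\epsilon$ and apply Theorem 2 with $\gamma=\epsilon-\|f-g\|$. In the excluded case $\mathcal N(\cdot;\theta_0)=f$, every schedule succeeds. ∎

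Thus an upper bound on the success rate that is valid for all schedules of SGD cannot be smaller than (2). By Chebyshev's inequality, the least width at which (2) reaches a fixed level in $(0,1)$ is $m/(1-p)+O(\sqrt m)$. The over-specification factor $1/(1-p)$ suggested by Shin and Karniadakis is therefore asymptotically exact under optimal tuning.

A sufficiently large finite training set also suffices.

**Corollary 4.** *Let $\xi_1,\xi_2,\dots$ be dense in $B$, and suppose $k(\theta_0)\ge m$. There is $M_0$ such that the following holds for every $M\ge M_0$. If the batches are sampled uniformly with replacement from $\{\xi_1,\dots,\xi_M\}$, then almost surely some admissible schedule makes the training successful on all of $B$.*

*Proof.* See Appendix G. ∎

**Remark.** Our learning rate $\eta_t$ depends on $f$, $g$, $\theta_0$ and the batches up to and including $X_t$. We give no bound on the number of iterations or on $M_0$. The results determine the limit of tuning for a given random seed, and they do not provide a practical tuning rule.

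## 4 Construction of the Schedule

By Lemma 1, we may assume that $\theta_0$ has $k$ neurons, none of them dead or duplicate. We also assume $\mathcal N(\cdot;\theta_0)\neq f$.

### 4.1 Legal Moves

We refer to a parameter vector as a *state*. Neuron $j$ is *on* at $x$ if $z_j(x)>0$. A point $x\in B^\circ$ is *regular* if all $z_j(x)\ne0$, and *free* if all $z_j(x)<0$.

The *move* $(x,s)$ replaces $\theta$ by $\theta+s\nabla_\theta\mathcal N(x;\theta)$. Explicitly,

$$
c\mapsto c+s,\qquad (a_j,v_j)\mapsto\big(a_j+sz_j(x),\;v_j+sa_j\hat x\big)\quad\text{for each $j$ that is on at $x$}.\tag{3}
$$

It is *legal* if $x$ is regular, $e(x)\ne0$, and $s=\eta e(x)$ with $0<\eta<\bar\eta$. We call $\eta$ its *rate*. A legal move is a gradient step on the single example $x$.

Let $\mathcal A$ be the closure of the set of states obtained from $\theta_0$ by finitely many legal moves.

**Lemma 5.** *Let $\theta\in\mathcal A$.*

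*(a) A legal move leads to a state of $\mathcal A$. So does a move with rate in $(0,\bar\eta)$ at a point of $B^\circ$ where exactly one $z_j$ vanishes, provided $w_j\ne0$ and neuron $j$ is updated as if it were on.*

*(b) If $x$ is regular, then $\mathcal A$ contains states arbitrarily close to $\theta$ with $e(x)\ne0$.*

*(c) If $\theta$ has a free point, then $c$ can be replaced by any real number without leaving $\mathcal A$.*

*Proof.* See Appendix A. ∎

When a free point exists, any move $(x,s)$ with $x$ regular and $s\neq0$ can be made legal. We first reset $c$ so that $e(x)=s$.

### 4.2 Preparing the Network

We say that $v=(w,b)$ *cuts* $B$ if $|b|<r|w|$. Its *kink* is the hyperplane $\{v\cdot\hat x=0\}$. A state is *simple* if all $v_j$ cut $B$ and are pairwise linearly independent. The kinks of a simple state are distinct and meet $B^\circ$.

The first stage makes the origin free without killing any neuron.

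**Lemma 6.** *The set $\mathcal A$ contains a simple state with all $b_j<0$. If $d=1$, the number of indices with $w_j>0$ can be prescribed arbitrarily.*

*Proof.* See Appendix B. ∎

The network $g$ may have no free point, so we need another way to control the sign of the residual. We obtain it by making the neurons large. Write $\theta^R=(c,(Ra_j,Rv_j)_j)$ and define

$$
\mathcal A_\infty=\{\theta:\ \theta^R\in\mathcal A\text{ for all sufficiently large }R\}.
$$

Moves commute with the map $\theta\mapsto\theta^R$, which multiplies the output of each neuron by $R^2$.

**Lemma 7.** *If $\theta\in\mathcal A$ is simple and all $b_j<0$, then $(c,(0,v_j/|v_j|)_j)\in\mathcal A_\infty$ for every $c\in\mathbb R$.*

*Proof.* See Appendix C. ∎

### 4.3 Moving One Neuron at a Time

For a simple state, a *$j$-triple* consists of points $x_1,x_2,x_3\in B^\circ$ such that:

- $x_1-2x_2+x_3=0$;
- $z_j(x_1)\ge0>z_j(x_2)$, and hence $z_j(x_3)<0$;
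- for each $l\ne j$, the three numbers $z_l(x_i)$ are nonzero and their ratios lie in $(1/2,2)$.

Any point of $B^\circ$ that lies on kink $j$ and on no other kink is the first point of a $j$-triple. So is any sufficiently close point with $z_j>0$.

The next lemma is the central step. It performs a move on neuron $j$ alone, up to second-order errors in the other neurons. When $x_1$ lies on the kink, both signs of the move are available.

**Lemma 8.** *There are $h_0,C>0$, depending only on $r$, with the following property. Let $\theta\in\mathcal A_\infty$ be simple, with $|c|>\|f\|+1$ and $a_l=0$ for all $l\ne j$. Fix a $j$-triple. If $0<|h|\le h_0$ and $ha_jz_j(x_1)\le0$, then $\mathcal A_\infty$ contains a state $\theta'$ such that*

$$
a_j'=a_j+hz_j(x_1),\qquad v_j'=v_j+ha_j\hat x_1,
$$

$$
a_l'=0,\qquad |v_l'-v_l|\le Ch^2|v_l|\qquad(l\ne j).
$$

*Moreover, either $|c'|=\|f\|+2$ or $|c'-c|\le Ch^2$. The vectors $v'_1,\dots,v'_k$ are pairwise independent for all but finitely many $h$.*

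*Proof.* See Appendix D. ∎

Call a state *resting* if it is simple, all $a_j=0$, and $|c|>\|f\|+1$. Repeated use of Lemma 8 relocates a kink.

**Lemma 9.** *Let $\theta\in\mathcal A_\infty$ be resting. Let $\nu$ be a unit vector that cuts $B$ and is independent of each $v_l$ with $l\ne j$. If $d=1$, assume that the first coordinate of $\nu$ has the sign of $w_j$. Then $\mathcal A_\infty$ contains resting states $\theta'$ with $v_j'/|v_j'|$ arbitrarily close to $\nu$ and all other $v_l'$ arbitrarily close to $v_l$.*

*Proof.* See Appendix E. ∎

The last stage sets the output layer.

**Lemma 10.** *Let $\theta\in\mathcal A_\infty$ be resting. Every function $c^*+\sum_ja_j^*\phi(v_j\cdot\hat x)$ is a uniform limit on $B$ of networks with parameters in $\mathcal A$.*

*Proof.* See Appendix F. ∎

## 5 Examples

Let $f(x)=|x|$ on $[-r,r]$ and $0<\epsilon\le r/2$. A network of width one is monotone and has error at least $r/2$, so $m=2$. With random biases, $p=\arctan(1/r)/\pi$. Shin and Karniadakis use the radii $r=1$ and $r=\sqrt3$ for this target. By Theorem 3, the best success probabilities at width two are exactly $9/16$ and $25/36$.

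Without bias, $p=0$, and the minimal width $m$ suffices almost surely for every continuous target. All kinks then start at the origin, which causes the clustered neuron problem observed by Shin and Karniadakis. Theorem 3 shows that a suitable schedule almost surely overcomes it.

## 6 Conclusion

For shallow ReLU networks, being trainable is almost surely both necessary and sufficient for the existence of a successful SGD schedule. The trainability is therefore the exact optimal success probability. A stronger upper bound must use a further restriction, such as small learning rates, a fixed finite training set, a limited number of iterations, or a schedule that cannot see the current batch. Our proof does not cover full-batch gradient descent or deep networks.

## Appendix A. Proof of Lemma 5

We record two facts. First, for regular $x,y$, the derivative of $\mathcal N(x)$ under the move $(y,s)$ at $s=0$ is

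$$
K(x,y)=1+\sum_{j\text{ on at }x\text{ and }y}\big(z_j(x)z_j(y)+a_j^2\,\hat x\cdot\hat y\big).
$$

This is at least $1$ when $\hat x\cdot\hat y\ge0$.

Second, after the move $(x,s)$, the value $\mathcal N(x)$ is a piecewise polynomial in $s$. There are finitely many pieces, and the linear coefficient of each is at least $1$. Hence the new residual at $x$ vanishes for only finitely many $s$.

**(a)** Legality is an open condition on $(\theta,x,s)$, and the move is continuous wherever it is legal. This gives the first claim. The second follows by approaching $x$ from the side $z_j>0$.

**(b)** Approximate $\theta$ by a state reached in finitely many legal moves. Its residual can be assumed not to vanish identically. This holds for $\theta_0$ by hypothesis, and otherwise we perturb the last move.

Choose a regular $y$ with $e(y)\ne0$. Choose a regular $o$ so close to the origin that $\hat o\cdot\hat x>0$ and $\hat o\cdot\hat y>0$. If $e(o)=0$, an arbitrarily small legal move at $y$ makes it nonzero. If then $e(x)=0$, an arbitrarily small legal move at $o$ makes it nonzero.

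**(c)** Let $x$ be free. By (b) and the closedness of $\mathcal A$, we may assume $c\ne f(x)$. A legal move at $x$ changes only $c$, and it multiplies $c-f(x)$ by any chosen factor in $(1-\bar\eta,1)$. Since $\bar\eta>2$, every real number is a finite product of such factors. ∎

## Appendix B. Proof of Lemma 6

**Step 1: a small perturbation.** We arrange that all $a_j,w_j,b_j$ are nonzero and that the $v_j$ are pairwise independent. These conditions are open, as is the absence of dead and duplicate neurons. We can therefore establish them one at a time. In each case we choose a regular $x\ne0$ with $z_j(x)>0$ and $\hat x$ not parallel to $v_j$. By Lemma 5(b), we may assume that small legal moves at $x$ exist.

Such a move changes $a_j$, so we can make $a_j\ne0$. It then also changes $w_j$ and $b_j$, so we can make these nonzero.

Suppose $v_l=\lambda v_j$. After the move, $v_l'-\lambda v_j'$ equals $s(a_l-\lambda a_j)\hat x$ if $\lambda>0$, and $-s\lambda a_j\hat x$ if $\lambda<0$. Since the neurons are not duplicates, this is a nonzero multiple of $\hat x$. The vector $v_j'$ is not parallel to $\hat x$, so $v_j'$ and $v_l'$ are independent.

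Finally, Lemma 5(b) lets us assume $e(0)\ne0$.

In Steps 2 and 3, all moves are at the origin. They leave every $w_j$ fixed and affect only the neurons with $b_j>0$, which we call the *remaining* neurons. Each $s$ is chosen from an open interval. We avoid the finitely many values that would make $e(0)$ or some $b_j$ vanish, or make two of the $v_j$ dependent. Fix $\eta_1\in(2,\bar\eta)$.

**Step 2: shrinking the remaining neurons.** Let $0<h\le1/2$. Repeatedly make moves $(0,s)$, where $s$ has the sign of $e(0)$ and

$$
\min\{h/2,\ \eta_1|e(0)|\}<|s|<\min\{h,\ \bar\eta|e(0)|\}.
$$

Each move multiplies $b_j\pm a_j$ by $1\pm s$ for every remaining neuron. Let $S=\sum s$ and $Q=\sum s^2$, summed over the moves so far. The accumulated factors satisfy

$$
0<P_\pm=\prod(1\pm s)\le\exp(\pm S-Q/4).
$$

Using the superscript $0$ for values at the start of this step,

$$
\mathcal N(0)=c^0+S+\frac14\sum_{j\text{ remaining}}\Big(P_+^2(b_j^0+a_j^0)^2-P_-^2(b_j^0-a_j^0)^2\Big).
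$$

Thus $\mathcal N(0)\ge S-C$ when $S\ge0$, and $\mathcal N(0)\le S+C$ when $S\le0$. Here and below, $C$ denotes constants independent of $h$ and of the number of moves. Whenever $|S|$ is large, the next move therefore decreases it. Consequently $|S|\le C$ and $|e(0)|\le C$, and the remaining neurons satisfy

$$
|a_j|+|b_j|\le C\exp(-Q/4).
$$

A neuron that is switched off at the origin has $b_j>-Ch$ and does not move again. We choose $h$ so small that $Ch<r\min_j|w_j|$. Such a neuron then cuts $B$.

We claim that $Q\to\infty$. Otherwise $s\to0$, so $e(0)\to0$ and the rates eventually exceed $\eta_1$. After the last switch-off, a move of rate $\eta$ multiplies the nonzero number $e(0)$ by $1-\eta K(0,0)+o(1)$. This factor has modulus at least $\eta_1-1-o(1)>1$, a contradiction.

Hence, for any $\tau>0$, we can stop with $|a_j|+|b_j|\le\tau$ for all remaining neurons.

**Step 3: switching them off.** Continue with moves of rate in $(\eta_1,\bar\eta)$, and stop after the second move with $|s|>1$.

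As long as $\sum|s|$ over this step is bounded, the neurons being updated satisfy $|a_j|+|b_j|=O(\tau)$. Each move then changes $\mathcal N(0)$ by $s(1+O(\tau^2))$. For small $\tau$, the ratio of each $s$ to its predecessor therefore lies in $[-\bar\eta,-\eta_1/2]$. The moves alternate in sign and grow geometrically. So the process stops, and $\sum|s|$ is bounded independently of $\tau$. By induction, the estimates hold throughout.

Let $s_1,s_2$ be the last two moves. Assume $s_1>1$ and $s_2<-s_1$, the other case being symmetric. Suppose a neuron has $b>0$ before the first of them and $b'>0$ after it. By (3),

$$
s_1a'-b'=(s_1^2-1)b>0.
$$

Hence $a'>0$, and its final bias is $b'+s_2a'<b'-s_1a'<0$.

All biases are now negative, and those changed in this step are $O(\tau)$. For small $\tau$, the state is simple.

**Step 4: orientations when $d=1$.** Among the neurons with $w_j>0$, take the one whose kink is closest to the origin. There are regular points $0<x<y<r$ at which it is the only neuron that is on. The origin is free, so any move at $x$ is available. If $a_j=0$, such a move makes it nonzero without changing $v_j$.

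Put $\sigma=\operatorname{sign}a_j$ and take $T$ large. Reset $c$ so that $e(x)=\sigma T$, and make the move $(x,\sigma T)$. The resulting $c$ is independent of $T$, and

$$
a_j'=\sigma\big(|a_j|+Tz_j(x)\big),\qquad v_j'=v_j+T|a_j|\hat x .
$$

Thus $\sigma e(y)\to-\infty$ as $T\to\infty$. The number $s=-T|a_j|/a_j'$ is bounded and has sign $-\sigma$, so the move $(y,s)$ is legal for large $T$. It produces the vector

$$
\big(w_j-T|a_j|(y-x),\ b_j\big).
$$

The weight is now negative, the bias is unchanged, and the kink tends to the origin as $T\to\infty$. The state is therefore simple for large $T$. The opposite reversal is symmetric, and repeating these operations proves the last claim. ∎

## Appendix C. Proof of Lemma 7

The origin is free throughout this proof. Hence all moves at regular points are available, and $c$ can be reset at will. Fix $j$ and write $v_j=\rho\nu$ with $|\nu|=1$.

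Give the points of a $j$-triple with $z_j(x_1)>0$ the weights $(\mu_1,\mu_2,\mu_3)=(1,-2,1)$. The sum $\sum_i\mu_i\mathbf 1[z_l(x_i)>0]\hat x_i$ then vanishes for $l\ne j$ and equals $\hat x_1$ for $l=j$. The possible points $x_1$ fill an open set, so the vectors $\hat x_1$ span $\mathbb R^{d+1}$. Combining triples, we obtain finitely many regular points and weights with

$$
\sum_i\mu_i\mathbf 1[z_l(x_i)>0]\,\hat x_i=\begin{cases}\nu,&l=j,\\0,&l\ne j.\end{cases}
$$

For $t\in\mathbb R$, cycle $M$ times through the moves $(x_i,t\mu_i/M)$. While the signs of the $z_l(x_i)$ stay fixed, these moves act linearly on the neurons. As $M\to\infty$, they converge uniformly along the path to the flow

$$
\dot a_j=\rho,\qquad\dot\rho=a_j,\tag{4}
$$

with $\nu$ and all other neurons fixed. The signs do stay fixed near this path as long as $\rho>0$. So we can follow (4) within $\mathcal A$ in either direction while $\rho>0$.

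The flow conserves $D=\rho^2-a_j^2$. Follow it in the direction in which $|a_j|$ increases, so that $\rho\to\infty$ and $|a_j|/\rho\to1$.

Fix a regular $x$ with $z_j(x)>0$ and $\hat x$ not parallel to $\nu$. Make the move $(x,\lambda/\rho)$, where $\lambda$ is a constant. It changes the direction of $v_j$, and the other neurons, by $O(1/\rho)$. By (3), it changes $|v_j|^2-a_j^2$ by

$$
\frac{\lambda^2}{\rho^2}\big(a_j^2|\hat x|^2-z_j(x)^2\big)\ \longrightarrow\ \lambda^2\big(|\hat x|^2-(\nu\cdot\hat x)^2\big).
$$

Given $R>0$ with $R^2>D$, choose $\lambda$ so that this limit is $R^2-D$.

For large $\rho$, the new state is simple, has negative biases, and satisfies $|v_j|^2-a_j^2=R^2+o(1)>0$. Follow its flow (4) until $a_j=0$. Letting $\rho\to\infty$ and using the closedness of $\mathcal A$, we have replaced neuron $j$ by $(0,R\nu)$ and left the others unchanged. Apply this to each $j$ in turn. ∎

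## Appendix D. Proof of Lemma 8

Call a neuron $l\ne j$ a *helper* if it is on at the points of the triple.

**No helpers.** Then $x_2$ is free for $\theta^R$. Reset $c$ to $-\operatorname{sign}(h)(\|f\|+2)-h$. Since $ha_jz_j(x_1)\le0$, we have $\operatorname{sign}(h)e(x_1)\ge2$ for every $R$. Lemma 5(a) allows the move $(x_1,h)$, which gives the required state.

**At least one helper.** Choose $s_0=\pm3h$ with the sign of $f(x_3)-c$. We make the four moves

$$
(x_3,s_0),\qquad(x_3,s_1),\qquad(x_2,-2h),\qquad(x_1,h),\tag{5}
$$

where $s_1$ is determined below. Neuron $j$ is affected only by the last move, in which it is treated as on.

Consider a helper with initial parameters $(0,v)$. Put

$$
\zeta_i=v\cdot\hat x_i,\qquad G_{ii'}=\hat x_i\cdot\hat x_{i'},\qquad S=s_0+s_1,\qquad P=s_0s_1.
$$

If the helper stays on, its output weights after the four moves are, by (3),

$$
\begin{aligned}
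a^{(1)}&=s_0\zeta_3,\\
a^{(2)}&=S\zeta_3,\\
a^{(3)}&=(S-2hPG_{23})\zeta_3-2h\zeta_2,\\
a^{(4)}&=\big[S(1-2h^2G_{12})+hP(G_{13}-2G_{23})\big]\zeta_3-2h\zeta_2+h\zeta_1 .
\end{aligned}
$$

The bracket is the same for all helpers. It is affine in $s_1$ with slope $1+O(h^2)$. Choose $s_1$ so that it equals $h$. Then $S=h+O(|h|^3)$, and

$$
a^{(4)}=h(\zeta_1-2\zeta_2+\zeta_3)=0
$$

exactly.

Each move changes $v$ by $O(h^2\zeta_3)$. The $\zeta_i$ are comparable, so the helper does stay on if $h_0$ is small. The total change of $c$ is $S-h=O(|h|^3)$. All constants depend only on $r$.

It remains to check that Lemma 5(a) allows the moves (5) from $\theta^R$. Before the first move, the residual at $x_3$ is $f(x_3)-c$. It has the sign of $s_0$ and modulus greater than $1$, so this move is legal when $h_0\le1/3$.

Before the other three moves, the output weight of each helper is, respectively,

$$
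s_0\zeta_3,\qquad h\zeta_3(1+O(h^2)),\qquad-h\zeta_1(1+O(h^2)).
$$

These have signs opposite to $s_1=h-s_0+O(|h|^3)$, to $-2h$, and to $h$. Neuron $j$ contributes nothing at $x_2,x_3$, and its contribution at $x_1$ satisfies $ha_jz_j(x_1)\le0$.

Thus, before each of these moves, the total output of the neurons at the point used is nonzero and has the sign opposite to the move. Scaling by $R$ multiplies this output by $R^2$ and leaves $f$ and $c$ unchanged. For large $R$, the three rates are therefore positive and $O(R^{-2})$.

In both cases the new vectors are given by finitely many rational functions of $h$, which equal the old vectors at $h=0$. Pairwise independence can therefore fail for only finitely many $h$. ∎

## Appendix E. Proof of Lemma 9

The unit vectors that cut $B$ form an open subset of the sphere, homeomorphic to $S^{d-1}\times(-r,r)$. Our hypotheses put $v_j/|v_j|$ and $\nu$ in the same component. Join them by a path in this set.

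Choose $\delta\in(0,1/2)$ so that the closed angular $3\delta$-neighborhood $\mathcal K$ of the path consists of cutting vectors. Place finitely many waypoints along the path, at successive distances at most $\delta$, ending at $\nu$.

For $\omega\in\mathcal K$, the vectors $\hat x$ with $x\in B^\circ$ on the kink of $\omega$ span $\omega^\perp$. By compactness, there is $\kappa>0$ such that, for every $\omega\in\mathcal K$ and every unit $\xi\perp\omega$, some such $x$ satisfies

$$
|\xi\cdot\hat x|>\kappa.\tag{6}
$$

In a simple state, $x$ can be taken off all other kinks.

We also fix a $j$-triple for the state with $v_j$ replaced by $\nu$, with its first point strictly on the positive side of $\nu$. It remains a $j$-triple when the directions of the neurons are slightly perturbed. We call it the final triple.

**Starting.** Apply Lemma 8 with a fixed triple having $z_j(x_1)>0$ and with small $h$. This leaves $v_j$ unchanged and gives $a_j=u\ne0$, where $u$ is as small as we wish. The other vectors change by $O(u^2)$.

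**Traveling.** Fix a tolerance $\tau\in(0,\delta)$ and a small $h_1>0$. Suppose the angle from $v_j$ to the next waypoint is at least $\tau$. Let $\xi$ be the unit tangent vector at $v_j/|v_j|$ pointing toward that waypoint.

Choose a $j$-triple whose first point lies on the kink and satisfies (6). Apply Lemma 8 with $h_1<|h|<2h_1$ and $hu\,\xi\cdot\hat x_1>0$, avoiding the exceptional values of $h$. This sign is allowed because $z_j(x_1)=0$.

The output weight remains $u$, and $v_j$ receives the orthogonal increment $hu\hat x_1$. The angle to the waypoint decreases by at least

$$
\kappa h_1|u|/|v_j|-O_\tau(h_1^2u^2).
$$

As soon as the angle is less than $\tau$, pass to the next waypoint. The direction stays in $\mathcal K$.

While $|v_j|$ is at most twice its initial value, the total number of applications is $O(1/(h_1|u|))$. Over that many applications, $|v_j|^2$ increases by $O(h_1|u|)$, so this condition persists for small $h_1$. Moreover,

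$$
\sum h^2=O(h_1/|u|),
$$

which tends to zero with $h_1$. Thus the other vectors move arbitrarily little and continue to cut $B$. The condition $|c|>\|f\|+1$ also persists. We end with the direction of $v_j$ within $\tau$ of $\nu$, and $|v_j|$ has not decreased.

**Stopping.** Apply Lemma 8 with the final triple and $h=-u/z_j(x_1)=O(|u|)$. Its sign condition holds, and the new output weight is zero. All vectors change by $O(u^2)$.

Take $\tau$ and $u$ small, and then $h_1$ small. The final state is resting and as close to the required configuration as we wish. ∎

## Appendix F. Proof of Lemma 10

The functions $1,\phi(z_1),\dots,\phi(z_k)$ are linearly independent. Indeed, the second difference over a $j$-triple with $z_j(x_1)>0$ annihilates all of them except $\phi(z_j)$. Choose regular points $x_0,\dots,x_k$ at which their matrix of values is invertible. On a small neighborhood $U$ of $(v_j)_j$, the signs at these points are fixed and the inverse matrix is bounded.

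Put $\delta=R^{-2}$ and write states as $(c,(\alpha_j/R,Ru_j)_j)$. Then

$$
\mathcal N(x)=c+\sum_j\alpha_j\phi(u_j\cdot\hat x).
$$

For large $R$, the set $\mathcal A$ contains such a state with $\alpha=0$ and $u=v$. The move $(x,\delta\sigma)$ adds $\delta\sigma$ to $c$ and acts on the neurons that are on by

$$
\alpha_j\mapsto\alpha_j+\sigma\,u_j\cdot\hat x,\qquad u_j\mapsto u_j+\delta^2\sigma\alpha_j\hat x.\tag{7}
$$

**Claim.** *Suppose that $c,\alpha,\sigma$ are bounded by a fixed constant and $u$ lies in a fixed compact subset of $U$. Then the move $(x_i,\delta\sigma)$ can be carried out within $\mathcal A$, up to an error $O(\delta^2)$ in $(c,\alpha,u)$.*

If $x_i$ is free, this is Lemma 5(c). Otherwise $F=\sum_j\phi(u_j\cdot\hat x_i)^2$ is bounded above and away from zero, and $K(x_i,x_i)=F/\delta+O(1)$. By Lemma 5(b), we may assume $e(x_i)\ne0$.

A move at $x_i$ of rate $3/K(x_i,x_i)=O(\delta)$ multiplies this residual by $-2+O(\delta)$. Repeat such moves until $|e(x_i)|>L$, where $L$ is a large constant. The sizes grow geometrically, so their absolute values sum to $O(\delta)$.

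Write their signed sum as $\delta\sigma_0$. They change the residual by $-\sigma_0F+O(\delta)$. If $L$ is large enough, $\sigma_0$ therefore has the sign opposite to the current residual, and $|\sigma_0|>|\sigma|$. The move $(x_i,\delta(\sigma-\sigma_0))$ is then legal, with rate $O(\delta)$. The sum of all these moves is $\delta\sigma$, so (7) proves the claim.

Let $c_0$ be the initial output bias and $M=\lceil1/\delta\rceil$. We perform $M$ rounds. In each round, solve

$$
\sum_i\sigma_i=\frac{c^*-c_0}{M\delta},\qquad\sum_i\sigma_i\phi(u_j\cdot\hat x_i)=a_j^*-\alpha_j\quad(1\le j\le k)
$$

using the current $\alpha$ and $u$. Then apply the claim to each $(x_i,\delta\sigma_i)$.

The solutions are bounded uniformly in $R$. Each round ends with $\alpha=a^*+O(\delta^2)$, changes $u$ by $O(\delta^2)$, and changes $c$ by $(c^*-c_0)/M+O(\delta^2)$. By induction, the hypotheses of the claim hold in all rounds. At the end,

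$$
(c,\alpha,u)=(c^*,a^*,v)+O(\delta).
$$

Let $R\to\infty$. ∎

## Appendix G. Proofs of Theorem 2 and Corollary 4

**Reaching $g$ by legal moves.** Up to an arbitrarily small uniform error, we can write

$$
g=c^*+\sum_{j=1}^ka_j^*\phi(\nu_j\cdot\hat x)
$$

with unit vectors $\nu_j$ that cut $B$. A neuron that is constant on $B$ is absorbed into $c^*$ and replaced by one with zero coefficient. A nonconstant neuron with $b\ge r|w|$ differs by a constant from the neuron with $b=r|w|$, which is a limit of cutting neurons.

Apply Lemma 6. If $d=1$, prescribe the orientations to match those of the $\nu_j$, after relabeling. Lemma 7 gives a resting state in $\mathcal A_\infty$.

Perturb the $\nu_j$ so that their kinks and the current kinks are all distinct. Apply Lemma 9 for $j=1,\dots,k$, with errors small enough to preserve the independence needed for the later indices. Then apply Lemma 10. By the definition of $\mathcal A$, some finite sequence of legal moves takes $\theta_0$ to a network within $\gamma/2$ of $g$.

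**Realizing the moves by SGD.** Consider a legal move at $x$ with rate $\eta$, and suppose the current iterate is close to its starting state. Wait for a long run of batches lying close to $x$. While waiting, use positive learning rates so small that the total displacement is below a prescribed tolerance.

The gradients are bounded during the wait, and they are continuous near the regular point $x$. At the end of a sufficiently long and close run, $q_t$ therefore approximates

$$
-\frac{e(x)\nabla_\theta\mathcal N(x;\theta)}{1-\beta}
$$

as well as we wish. One step with $\eta_t=(1-\beta)\eta$ approximates the move.

Legal moves are continuous, so the whole finite sequence can be realized to any accuracy. Afterwards, choose positive rates for which the total remaining displacement is arbitrarily small. The iterates converge, and the limit network is within $\gamma$ of $g$. This proves Theorem 2.

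For Corollary 4, the case $\mathcal N(\cdot;\theta_0)=f$ is trivial. Otherwise, take a finite sequence of legal moves that ends with error less than $\epsilon$. Legality and this inequality are open conditions, so its points can be replaced by points $\xi_i$. Let $M_0$ be the largest index used. For $M\ge M_0$, each of these points almost surely fills arbitrarily long runs of batches, and the same realization applies. ∎

## References

- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- P. Cheridito, A. Jentzen and F. Rossmannek. Non-convergence of stochastic gradient descent in the training of deep neural networks. *J. Complexity*, 2021.
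- T. Do, S. Hannibal and A. Jentzen. Non-convergence to global minimizers in data driven supervised deep learning. arXiv:2410.10533, 2024.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- L. Lu, Y. Shin, Y. Su and G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. *Commun. Comput. Phys.*, 2020.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.
- M. Nurisso, P. Leroy and F. Vaccarino. Topological obstruction to the training of shallow ReLU neural networks. arXiv:2410.14837, 2024.
- S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory*, 2020.
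- B. Rister and D. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192, 2021.
- D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 2023.
- I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- I. Safran, G. Vardi and J. Lee. On the effective number of linear regions in shallow univariate ReLU networks. arXiv:2205.09072, 2022.
- Y. Shin and G. E. Karniadakis. Trainability of ReLU networks and data-dependent initialization. arXiv:1907.09696, 2019.
- I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.
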